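# Worst-Case Optimality of the Semidefinite Relaxation for $\ell_\infty$ Certification of Deep ReLU Networks via Unique Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The semidefinite programming (SDP) relaxation of the ReLU gives strong robustness certificates, and low-rank factorization makes it cheaper to solve. It still leaves a gap, which many refinements try to close. In this paper, we show that no polynomial-time verifier has a smaller worst-case gap against $\ell_\infty$ attacks, assuming $\mathrm P\ne\mathrm{NP}$ and the Unique Games Conjecture, a proof of which was announced in 2026. The result holds network by network. Starting from any ReLU network of any depth, we build wider networks with the same depth and the same hidden-layer spectral norms. It is NP-hard to tell whether their robustness margin is close to the true margin of the original network or close to its SDP bound. For spectrally normalized networks of fixed depth, we give a matching attack based on a low-rank SDP solution. For $\ell_2$ attacks, we prove the same hardness without Unique Games, with the true margin replaced by the margin under a mean-square budget. In both norms, under the respective assumptions, the best worst-case error of a polynomial-time verifier at depth $\ell$ is $1-\pi^2/(8\ell)+O(\ell^{-2})$ times the trivial bound given by the product of spectral norms.

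## 1 Introduction

An adversarially trained model is usually reported with two numbers. An attack bounds its robustness from above, and a verifier bounds it from below. When the numbers disagree, one would like to know whether a better algorithm could bring them together.

For verifiers based on the single-neuron linear programming relaxation, Salman et al. (2019) identified a "convex relaxation barrier". That barrier limits one family of methods. The SDP relaxation of Raghunathan et al. (2018) lies outside the family. Chiu and Zhang (2023) solved it in a nonconvex low-rank form, in which each neuron carries a short vector, and obtained nearly exact certificates on small adversarially trained models. They also observed that the relaxation loosens with depth.

The SDP has in turn been strengthened by preactivation bounds, linear cuts (Batten et al., 2021) and doubly nonnegative constraints (Brown et al., 2022; Zhang et al., 2026). This raises the question of where such improvements must stop. NP-hardness of exact verification says that some gap will remain, but it does not relate that gap to the gap of the SDP.

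**Contributions.** We show that, for $\ell_\infty$ attacks and under the Unique Games Conjecture, every gap of the basic SDP is a barrier for all polynomial-time verifiers.

Our starting point is that the vector-valued solutions of Chiu and Zhang are, to any accuracy, real attacks on a related network. We define a *lift* of a network by copying each neuron many times and applying a rotation to the copies. A lift keeps the depth and the hidden-layer spectral norms, and it computes the original function on replicated inputs. Its margin always lies between the SDP bound and the true margin of the original. We prove the following.

- For every network with a box of inputs, it is NP-hard under Unique Games to tell at which end of this interval the margin of a lift lies (Theorem 4.1). Unless $\mathrm P=\mathrm{NP}$, the SDP therefore has the smallest possible worst-case error on every class closed under lifts (Corollary 4.2).
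- For $\ell_2$ balls, the same hardness holds without Unique Games, with the upper end replaced by the margin against random attacks of bounded mean-square size (Theorem 4.3).
- For spectrally normalized networks of fixed depth, a search in a constant-dimensional subspace, read off a low-rank solution, gives an attack. For boxes its guarantee matches the hardness result (Theorem 5.1).
- For these networks, and under the same assumptions, we determine the best worst-case error to within one layer of depth in both norms (Theorem 5.2).

These are worst-case results. They do not say that refinements of the SDP are unhelpful on a particular trained model.

**Related work.** Exact verification is NP-hard (Katz et al., 2017), even with one hidden layer (Froese et al., 2025). It is also hard in parameterized and smoothed senses (Froese et al., 2026; Soltanalian, 2026). Weng et al. (2018) proved logarithmic inapproximability of the smallest $\ell_1$ attack. On the positive side, Zhang (2020) and Azuma et al. (2025) gave conditions for tightness of SDP relaxations with one hidden layer, and Wang et al. (2022) related Lipschitz bounds for such networks to Grothendieck's inequality. We know of no earlier result that matches the gap of a verifier to a hardness threshold at every depth.

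The conversion of SDP gaps into Unique Games hardness is due to Raghavendra (2008) for constraint satisfaction, following Khot et al. (2007). The closest results to ours are those of Raghavendra and Steurer (2009a) and Briët et al. (2015) on the Grothendieck and little Grothendieck problems. In our language, they treat the one-hidden-layer networks $-\|Ax\|_1$ on a box and on a ball. Our outer reductions follow this line of work and Guruswami et al. (2016). Our attack adapts the projection and folding method of Raghavendra and Steurer (2009b).

These techniques do not directly cover deep networks. Each layer takes as input the whole output of the previous nonlinearity, and the fan-in is unbounded. The SDP also supplies no joint distribution for a neuron and the neurons that feed it. Our new ingredient is the per-neuron rotation, together with the fact that it nearly commutes with the ReLU on functions of low influence. We prove this fact by the method of Mossel et al. (2010). Comparing functions in $L^2$, instead of comparing their distributions, is in the spirit of Braverman et al. (2021).

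## 2 Background

**Notations.** We write $[q]=\{1,\dots,q\}$ and index vectors and matrices with square brackets. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. Finite sets $\Omega$ carry the uniform distribution. For functions on $\Omega$, we set $\langle F,G\rangle=\mathbb E[FG]$, $\|F\|_p=(\mathbb E|F|^p)^{1/p}$ and $\|F\|=\|F\|_2$. The constant function one is $\mathbf 1$.

A network of depth $\ell\ge2$ has $\ell-1$ hidden layers and is given by
$$x_{k+1}=\sigma(W_kx_k+b_k)\quad(1\le k<\ell),\qquad f(x_1)=w^Tx_\ell+w_0,$$
where $\sigma(t)=\max\{0,t\}$. Layer $k$ has $n_k$ neurons, and $n=\sum_kn_k$. We absorb the clean input into $b_1$, so that it is the origin.

The input set $\mathcal B$ is either a *box* $\{x:|x[j]|\le\rho_j\text{ for all }j\}$ or a *ball* $\{x:\|x\|\le\rho\}$, with positive radii. For a box we put $\rho^2=\sum_j\rho_j^2$. An *instance* $N$ is a network with an input set, and its *margin* is
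$$\phi(N)=\min_{x\in\mathcal B}f(x).$$
It is *robust* if $\phi(N)>0$. It is *rational* if its weights and biases are rational, along with each $\rho_j$ for a box or $\rho^2$ for a ball. A *verifier* is a deterministic algorithm $\mathcal A$ that returns a rational lower bound $\mathcal A(N)\le\phi(N)$ on rational instances.

The rank-$r$ relaxation of Chiu and Zhang (2023) fixes a unit vector $e\in\mathbb R^r$ and gives neuron $i$ of layer $k$ a vector $u_{k,i}\in\mathbb R^r$. The preactivations are $p_{k+1,i}=\sum_jW_k[i,j]u_{k,j}+b_k[i]e$. The relaxation reads
$$\phi_r(N)=\min\ w_0+\sum_jw[j]\langle u_{\ell,j},e\rangle\tag{BM-$r$}$$
subject to
$$\langle u,e\rangle\ge0,\qquad\langle u-p,e\rangle\ge0,\qquad\langle u,u-p\rangle=0\tag{1}$$
for the pair $(p,u)$ of every hidden neuron, and
$$\|u_{1,j}\|\le\rho_j\text{ for all }j\quad\text{(box)},\qquad\sum_j\|u_{1,j}\|^2\le\rho^2\quad\text{(ball)}.\tag{2}$$
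We omit their inactive trace bound and use no preactivation bounds. We write $U_k$ for the matrix with rows $u_{k,i}$.

Only inner products matter, so $\phi=\phi_1\ge\phi_2\ge\cdots$ is constant from $r=n+1$ onward. Its final value $\phi_{\rm sdp}$ is the value of the convex SDP, which can be approximated to any additive accuracy in polynomial time (Appendix E.1).

An instance is *normalized* if $\|W_k\|\le1$ for all $k$ and $\rho\|w\|\le1$. Since the ReLU is positively homogeneous, normalizing amounts to measuring errors in units of the trivial Lipschitz bound $\rho\|w\|\prod_k\|W_k\|$.

Our hardness results for boxes use the following statement.

> **(UG)** For every $\zeta>0$ there is an $R$ for which the following problem is NP-hard. The input is a bipartite multigraph in which each edge $(u,v)$ carries a permutation $\pi$ of $[R]$. A labeling $\lambda$ satisfies the edge if $\pi(\lambda(u))=\lambda(v)$. Distinguish instances where some labeling satisfies a $1-\zeta$ fraction of the edges from instances where none satisfies more than a $\zeta$ fraction.

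This is the conjecture of Khot (2002). A proof appears in a recent preprint (OpenAI, 2026), and we list (UG) as a hypothesis wherever it is used. Throughout, "it is NP-hard to distinguish (a) from (b)" means that a polynomial-time map sends satisfiable 3SAT formulas to case (a) and unsatisfiable ones to case (b).

## 3 Low-rank solutions as attacks on a wider network

Let $\Omega$ be a set of $m$ points. A *rotation* is an orthogonal matrix $Q$ on $\mathbb R^\Omega$ with $Q\mathbf 1=\mathbf 1$. A *filter* is a matrix $\Pi$ with $\Pi\mathbf 1=\mathbf 1$ and $\|\Pi\|\le1$. For box instances, we also require a filter to have nonnegative entries.

**Definition 3.1 (Lift).** An *$m$-fold lift* $N'$ of $N$ is specified by one filter $\Pi$ and a rotation $Q_{k,i}$ for each neuron, including the inputs. Each neuron is replaced by $m$ copies with the same bias. The weight $W_k[i,j]$ is replaced by the block
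$$W_1[i,j]\,Q_{2,i}Q_{1,j}^T\Pi\quad(k=1),\qquad W_k[i,j]\,Q_{k+1,i}Q_{k,j}^T\quad(k\ge2).$$
Each copy of neuron $j$ in layer $\ell$ has output weight $w[j]/m$, and $w_0$ is unchanged. For a box, each copy of input $j$ has radius $\rho_j$. For a ball, the new radius is $\rho\sqrt m$.

When all these matrices are the identity, the lift averages $m$ separate copies of $N$. Other lifts keep much of this structure.

**Proposition 3.2 (Invariants of a lift).** *A lift $N'$ has the same depth, the same norms $\|W_k\|$ and the same product $\rho\|w\|$ as $N$. On $m$ identical copies of an input $x$, it outputs $f(x)$. Moreover,*
$$\phi_{\rm sdp}(N)\le\phi_{\rm sdp}(N')\le\phi(N')\le\phi(N).$$

The lower end of this interval can be approached. The constraints (1) say that each neuron has its own coordinate system in which $u$ is nearly the coordinatewise ReLU of $p$. The rotations translate between these coordinate systems.

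**Proposition 3.3 (Realization).** *Fix a feasible point of (BM-$r$) and $\epsilon>0$. For all large $q$, there is a $q$-fold lift with rational rotations and $\Pi=I$, and a point of its input set at which its output is within $\epsilon$ of the objective value.*

## 4 Hardness beyond the SDP relaxation

Our main result is that such an attack can be hidden from every efficient algorithm.

**Theorem 4.1 (Every SDP gap is a hardness gap).** *Assume (UG). Fix any rational box instance $N$, of any depth, and $\epsilon>0$. Given a rational lift $N'$ of $N$, it is NP-hard to distinguish*
$$\phi(N')\le\phi_{\rm sdp}(N)+\epsilon\qquad\text{from}\qquad\phi(N')\ge\phi(N)-\epsilon.$$

Consider a robust box instance $N$. If $\phi_{\rm sdp}(N)>0$, then the SDP certifies all of its lifts. If $\phi_{\rm sdp}(N)<0$, then under (UG) it is NP-hard to decide whether a lift has an adversarial example.

**Corollary 4.2 (Optimality of the SDP).** *Assume (UG) and $\mathrm P\ne\mathrm{NP}$, and let $\mathcal A$ be a polynomial-time verifier. For every rational box instance $N$ and $\epsilon>0$, some rational lift $N'$ satisfies*
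$$\phi(N')\ge\phi(N)-\epsilon,\qquad\mathcal A(N')\le\phi_{\rm sdp}(N)+\epsilon.$$
*Hence, on every class $\mathcal C$ of rational box instances that is closed under rational lifts,*
$$\sup_{N\in\mathcal C}\big(\phi(N)-\mathcal A(N)\big)\ge\sup_{N\in\mathcal C}\big(\phi(N)-\phi_{\rm sdp}(N)\big).$$

One such class consists of the normalized instances of a given depth. Another is its subclass of $\ell_\infty$ balls, where all $\rho_j$ are equal. The corollary applies to any polynomial-time combination of bound propagation, cuts, higher-order relaxations and branching.

For a ball, the attacker of a lift can divide the budget unevenly among the copies, even when all rotations are the identity. The appropriate benchmark is then the *mean-square margin*
$$\phi_{\rm ms}(N)=\inf\{\mathbb Ef(\xi):\ \xi\text{ a finitely supported random vector},\ \mathbb E\|\xi\|^2\le\rho^2\}.$$
It satisfies $\phi_{\rm sdp}\le\phi_{\rm ms}\le\phi$. It equals $\phi$ if all $b_k$ vanish, by homogeneity. It also equals $\phi$ if $f(x)+\mu\|x\|^2$ has a global minimizer of norm $\rho$ for some $\mu\ge0$.

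**Theorem 4.3 (Hardness for $\ell_2$ attacks).** *Fix any rational ball instance $N$ and $\epsilon>0$. Given a rational lift $N'$ of $N$, it is NP-hard to distinguish*
$$\phi(N')\le\phi_{\rm sdp}(N)+\epsilon\qquad\text{from}\qquad\phi(N')\ge\phi_{\rm ms}(N)-\epsilon.$$
*This does not require (UG).*

Both proofs use tensor powers of the rotations from Proposition 3.3. For $F:[q]^R\to\mathbb R$, let $\mathbb E_t$ average over coordinate $t$, and define the *influence* $\operatorname{Inf}_t(F)=\|F-\mathbb E_tF\|^2$. Write $\operatorname{Inf}_{\rm tot}$ and $\operatorname{Inf}_{\max}$ for the sum and the maximum over $t$.

On functions of a single coordinate, a tensor power acts like the original rotation, so the attack survives. On functions with no influential coordinate, the rotations cancel.

**Lemma 4.4 (Rotations commute with activations).** *Fix $q\ge2$, $K>0$, $\eta>0$ and a 1-Lipschitz function $\sigma:\mathbb R\to\mathbb R$. There is a $\tau>0$ such that the following holds for every $R$ and every rotation $S$ of $\mathbb R^q$. If $F:[q]^R\to\mathbb R$ satisfies*
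$$\|F\|\le K,\qquad\operatorname{Inf}_{\rm tot}(F)\le K,\qquad\operatorname{Inf}_{\max}(F)\le\tau,$$
*then $Q=S^{\otimes R}$ satisfies $\|Q^T\sigma(QF)-\sigma(F)\|\le\eta$.*

A 1-Lipschitz activation cannot increase an influence. It is therefore enough to control influences once, at the input, and this is the job of the filter. The lift then behaves like the original network on a random input, at every depth.

The argument uses little about the ReLU. For another activation $\sigma$, replace (1) by all quadratic inequalities that hold on the graph of $\sigma$, reading products as inner products and the constant one as $e$. This is the quadratic-constraint approach of Fazlyab et al. (2022), with all single-neuron constraints included.

**Corollary 4.5 (Other activations).** *With this definition of $\phi_{\rm sdp}$, Theorems 4.1 and 4.3 hold, under their respective hypotheses, for every fixed 1-Lipschitz activation.*

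## 5 The gap between attacks and certificates

We now ask how close an efficient attack can come to an efficient certificate. Define the true and relaxed *drops* of an instance by
$$\Delta=f(0)-\phi,\qquad\Delta_{\rm sdp}=f(0)-\phi_{\rm sdp}.$$
Fix the depth $\ell$ and the type of input set. The *gap curve* of the SDP is the nondecreasing function
$$\Gamma(c)=\inf\{\Delta(N):\ N\text{ normalized, of any width, with }\Delta_{\rm sdp}(N)\ge c\}.$$
By definition, an instance with relaxed drop $c$ has an attack with drop at least $\Gamma(c)$. Low rank lets us find a nearly as good attack. The input block of a low-rank solution lies in a small subspace, and the restriction of the network to that subspace is again a normalized instance.

> **Algorithm 1: Attack from a low-rank solution**
>
> **Input:** A normalized instance and an accuracy $\epsilon\in(0,1)$.
>
> 1. (Solve) Find the input block $U_1$ of a feasible point with objective at most $\phi_{\rm sdp}+\epsilon/4$.
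> 2. (Reduce rank) Let $t=\lceil2(12\ell/\epsilon)^4\rceil$. Keep the $e$-component of each row. Map the remaining components to $\mathbb R^t$ by one matrix of independent uniform signs $\pm1/\sqrt t$. Shrink any row that grew back to its former norm. Call the result $\hat U$.
> 3. (Restrict) For a ball, let $\mathcal L$ be the column space of $\hat U$. For a box, round each $\hat u_j/\rho_j$ to an $\epsilon/4$-net of the unit ball of $\mathbb R^{t+1}$. Let $\mathcal L$ consist of those $x$ for which $x[j]/\rho_j$ depends only on the rounded point.
> 4. (Search) Return the best point of an $\epsilon\rho/2$-net of $\mathcal L\cap\mathcal B$.

**Theorem 5.1 (Sharp threshold).** *Fix $\ell\ge2$ and $\epsilon\in(0,1)$, and consider rational normalized instances of depth $\ell$.*

1. *For both boxes and balls, Algorithm 1 runs in polynomial time. With probability at least $2/3$, it returns $x\in\mathcal B$ with $f(0)-f(x)\ge\Gamma(\Delta_{\rm sdp}-\epsilon)-\epsilon$.*
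2. *Assume (UG). For boxes and every $c\in[0,1]$, it is NP-hard to distinguish $\Delta\ge c-\epsilon$ from $\Delta\le\Gamma(c)+\epsilon$.*

Under (UG), this settles the complexity of separating $\Delta\ge c$ from $\Delta\le s$ on boxes, up to arbitrarily small changes in $c$ and $s$. When $s<\Gamma(c)$, the SDP certifies the second case and Algorithm 1 attacks the first. When $s>\Gamma(c)$, the problem is NP-hard.

We can also evaluate the largest gap. Let
$$\gamma_\ell=\cos^\ell\!\Big(\frac\pi{2\ell}\Big)=1-\frac{\pi^2}{8\ell}+O(\ell^{-2}).$$

**Theorem 5.2 (The cost of depth).** *Fix $\ell\ge3$ and $\epsilon>0$, and consider normalized instances of depth $\ell$.*

1. *For any feasible point of (BM-$r$), the input $x=U_1e$ lies in $\mathcal B$, and $f(x)$ is within $\gamma_\ell$ of the objective value. In particular, $\phi-\phi_{\rm sdp}\le\gamma_\ell$.*
2. *For balls, it is NP-hard to distinguish $\Delta\ge\gamma_{\ell-1}-\epsilon$ from $\Delta\le\epsilon$. Assuming (UG), the same holds for boxes.*

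Assume $\mathrm P\ne\mathrm{NP}$, and also (UG) in the case of boxes. The infimum of the worst-case errors of polynomial-time verifiers then lies in $[\gamma_{\ell-1},\gamma_\ell]$. With two hidden layers, it lies between $0.5$ and $0.65$. At large depth, it is hard to improve much on the product of spectral norms, even for a network whose output no attack can appreciably lower.

## 6 Conclusion

Under (UG), the gap of the basic SDP relaxation on any box instance reappears as a hardness gap on its lifts. Unless $\mathrm P=\mathrm{NP}$, a verifier with a better guarantee must therefore rely on a property that lifts do not preserve, such as small width.

The results have two main limitations. First, the hard networks are very wide, and we do not claim that training produces them. Second, for $\ell_2$ balls our network-by-network theorem uses the mean-square margin. Theorem 5.2 locates the worst-case error for the ordinary $\ell_2$ margin, but its full threshold curve remains open.

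## A Proofs for lifts

An input of a lift is a tuple $X=(X_1,\dots,X_{n_1})$ of functions on $\Omega$. It is *admissible* if it lies in the input set. This means $\|X_j\|_\infty\le\rho_j$ for a box, and $\sum_j\|X_j\|^2\le\rho^2$ for a ball.

Write the values of the copies of hidden neuron $(k,i)$ as $Q_{k,i}Z_{k,i}$, and set $\sigma_{k,i}(F)=Q_{k,i}^T\sigma(Q_{k,i}F)$. Rotations fix $\mathbf 1$ and preserve means, so the lift computes
$$Z_{1,j}=Q_{1,j}^T\Pi X_j,\qquad Z_{k+1,i}=\sigma_{k+1,i}\Big(\sum_jW_k[i,j]Z_{k,j}+b_k[i]\mathbf 1\Big),\tag{3}$$
and its output is $f'(X)=w_0+\sum_jw[j]\,\mathbb EZ_{\ell,j}$.

Each $\sigma_{k,i}$ is 1-Lipschitz in $L^2$. Suppose that functions $Y_{k,i}$ satisfy
$$\|Y_{1,j}-Z_{1,j}\|\le\eta,\qquad\Big\|Y_{k+1,i}-\sigma_{k+1,i}\Big(\sum_jW_k[i,j]Y_{k,j}+b_k[i]\mathbf 1\Big)\Big\|\le\eta\tag{4}$$
at every neuron. Induction over the layers then gives
$$\Big|f'(X)-w_0-\sum_jw[j]\,\mathbb EY_{\ell,j}\Big|\le C_N\eta.\tag{5}$$
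Here and below, $C_N$ denotes a constant that depends only on $N$, and not on the lift.

### A.1 Proof of Proposition 3.2

Up to orthogonal factors on the left and right, the new weight matrices are $W_k\otimes I$, with an extra contraction $I\otimes\Pi$ in the first layer. Their norms are therefore at most $\|W_k\|$. They act as $W_k$ on constant functions. This gives equality of the norms, the claim about replicated inputs, and $\phi(N')\le\phi(N)$. The radius grows by the factor $\sqrt m$, and $\|w\|$ shrinks by the same factor.

It remains to show that $\phi_{\rm sdp}(N)\le\phi_{\rm sdp}(N')$. A feasible point for $N'$ gives each neuron of $N$ a function $\Omega\to\mathbb R^r$. Apply $Q_{k,i}^T$ to this function at a hidden neuron, and $Q_{1,j}^T\Pi$ at an input. Regard the results as vectors in $L^2(\Omega;\mathbb R^r)$, with the constant function $e$ as the distinguished unit vector.

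The preactivations of $N$ are then those of $N'$ multiplied by $Q_{k,i}^T$. Hence the objective and each inner product in (1) are averages over $\Omega$ of the corresponding quantities for $N'$. The constraints (2) hold because $\|\Pi\|\le1$. We obtain a feasible point for $N$ with the same value. ∎

### A.2 Proof of Proposition 3.3

For $\mathcal G\subseteq\mathbb R^d$, call vectors $(a_1,\dots,a_d)$ *$\mathcal G$-representable* if the Gram matrix of $(e,a_1,\dots,a_d)$ lies in the closed convex hull of $\{(1,z)(1,z)^T:z\in\mathcal G\}$.

**Lemma A.1 (Single neuron).** *A pair $(p,u)$ that satisfies (1) is representable by the graph of the ReLU. Any vector $u$ is $\{-\|u\|,\|u\|\}$-representable.*

*Proof.* Put $\nu=u-p$. Let $\alpha=\langle u,e\rangle^2/\|u\|^2$ and $\beta=\langle\nu,e\rangle^2/\|\nu\|^2$, where $0/0=0$. Since $u\perp\nu$, Bessel's inequality gives $\alpha+\beta\le1$.

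Take positive $\alpha',\beta'$ with $\alpha'+\beta'\le1$. Let the random pair $(\tilde u,\tilde\nu)$ equal $(\|u\|/\sqrt{\alpha'},0)$ with probability $\alpha'$, equal $(0,\|\nu\|/\sqrt{\beta'})$ with probability $\beta'$, and be zero otherwise. Its second moments agree with the Gram matrix of $(u,\nu)$. As $(\alpha',\beta')\to(\alpha,\beta)$, its means tend to $\langle u,e\rangle$ and $\langle\nu,e\rangle$, since both are nonnegative. Finally, $\tilde u=\sigma(\tilde u-\tilde\nu)$ always holds. This proves the first claim.

For the second claim, choose the probabilities of $\pm\|u\|$ so that the mean is $\langle u,e\rangle$. ∎

**Lemma A.2 (Change of coordinates).** *Let $a_1,\dots,a_d\in\mathbb R^r$ be $\mathcal G$-representable, and let $\eta>0$. For all large $q$ and every linear isometry $J:\mathbb R^r\to L^2([q])$ with $Je=\mathbf 1$, there are a rational rotation $S$ and a map $z=(z_1,\dots,z_d):[q]\to\mathcal G$ such that $\|SJa_i-z_i\|\le\eta$ for all $i$.*

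*Proof.* The functions $Ja_i$ have a mean vector $\mu$ and a covariance matrix $\Sigma$ that do not depend on $q$ or $J$. Approximate the Gram matrix by finite convex combinations, and round the weights to multiples of $1/q$. This gives maps $z^{(q)}:[q]\to\mathcal G$ with means $\mu_q\to\mu$ and covariances $\Sigma_q\to\Sigma$.

Let $q>d+1$. By polar decomposition, the centered functions $Ja_i-\mu[i]$ are the columns of $H\Sigma^{1/2}$ for some isometry $H:\mathbb R^d\to\mathbf 1^\perp$. Likewise, the centered components of $z^{(q)}$ are the columns of $H'\Sigma_q^{1/2}$. Choose a rotation $S$ of determinant one with $SH=H'$. Then
$$\sum_i\|SJa_i-z_i^{(q)}\|^2=\|\mu-\mu_q\|^2+\|\Sigma^{1/2}-\Sigma_q^{1/2}\|_F^2\longrightarrow0.$$
Finally, $S$ can be approximated by the rational rotations $(I-A)(I+A)^{-1}$, where $A$ is rational and skew-symmetric with $A\mathbf 1=0$. ∎

We can now prove the proposition. Take one large $q$ and one isometry $J$, and apply the two lemmas at every neuron to obtain rotations $S_{k,i}$.

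At input $j$, we get a function $h_j$ with values $\pm\|u_{1,j}\|$ and $\|S_{1,j}^Th_j-Ju_{1,j}\|\le\eta$. By (2), the input $h=(h_j)$ is admissible. At a hidden neuron, $SJp$ and $SJu$ are within $\eta$ of $z_1$ and $\sigma(z_1)$ respectively. Hence $\|S^T\sigma(SJp)-Ju\|\le2\eta$.

The functions $Y_{k,i}=Ju_{k,i}$ thus satisfy (4) with $2\eta$ in place of $\eta$. Since $\mathbb EJu=\langle u,e\rangle$, the proposition follows from (5) by taking $\eta$ small. ∎

## B Proof of the commutation lemma

We use standard facts about functions on $[q]^R$ (O'Donnell, 2014, Chapters 8 and 10). Each function has an orthogonal decomposition
$$F=\sum_{A\subseteq[R]}F_A,\qquad F_A=\prod_{t\in A}(I-\mathbb E_t)\prod_{t\notin A}\mathbb E_t\,F.$$
Its degree is the largest $|A|$ with $F_A\ne0$, and $\operatorname{Inf}_t(F)=\sum_{A\ni t}\|F_A\|^2$. Truncation to degree $d$ does not increase any influence, and it changes $F$ by at most $(\operatorname{Inf}_{\rm tot}(F)/d)^{1/2}$ in norm. Hypercontractivity states that
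$$\|F\|_4\le C_{q,d}\|F\|_2\qquad\text{if }\deg F\le d,\tag{6}$$
with a constant independent of $R$.

We need two further observations. First, a rotation applied in one coordinate commutes with every $\mathbb E_t$. It therefore preserves norms, degrees and all influences. Second, $2\operatorname{Inf}_t(F)$ is the expected squared change in $F$ when coordinate $t$ is resampled. Hence $\operatorname{Inf}_t(\sigma(F))\le\operatorname{Inf}_t(F)$ whenever $\sigma$ is 1-Lipschitz.

*Proof of Lemma 4.4.* Let $G=\sigma(F)$ and $\theta=\eta/7$. We must bound $\|QG-\sigma(QF)\|$.

Convolve $\sigma$ with a smooth probability density supported on $[-\theta,\theta]$. The result $s$ is 1-Lipschitz, satisfies $|s-\sigma|\le\theta$, and has bounded second and third derivatives. Define
$$\psi(a,b)=(b-s(a))^2.$$
Its third partial derivatives are bounded by $C(1+|a|+|b|)$. In this proof, $C$ denotes constants that depend only on $q,K,\eta,\sigma$.

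Let $\tilde F$ and $\tilde G$ be the truncations to degree $d=\lceil K/\theta^2\rceil$. They are within $\theta$ of $F$ and $G$. By the triangle inequality,
$$\big(\mathbb E\psi(\tilde F,\tilde G)\big)^{1/2}\le3\theta,\qquad\|QG-\sigma(QF)\|\le\big(\mathbb E\psi(Q\tilde F,Q\tilde G)\big)^{1/2}+3\theta.\tag{7}$$

We compare the two expectations one coordinate at a time. Let $\Psi_t$ be the $\mathbb R^2$-valued function obtained from $(\tilde F,\tilde G)$ by applying $S$ in coordinates $1,\dots,t$. The functions $\Psi_{t-1}$ and $\Psi_t$ have the same conditional mean
$$M=\mathbb E_t\Psi_{t-1}=\mathbb E_t\Psi_t.$$
Write either of them as $M+D$. Then $\mathbb E_tD=0$. The matrix $\mathbb E_t[DD^T]$ is also the same for both, because $S$ is orthogonal.

Expand $\psi(M+D)$ about $M$. The terms of order at most two have equal expectations for $\Psi_{t-1}$ and $\Psi_t$. By Hölder's inequality, the expected remainder is at most
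$$C\,\mathbb E\big[(1+|M|+|D|)|D|^3\big]\le C\,\big\|1+|M|+|D|\big\|_4\,\big\||D|\big\|_4^3.$$
The components of $M$ and $D$ have degree at most $d$ and norm at most $K+|\sigma(0)|$. Moreover,
$$\mathbb E|D|^2=\operatorname{Inf}_t(\tilde F)+\operatorname{Inf}_t(\tilde G)\le2\operatorname{Inf}_t(F).$$
By (6), the expected remainder is at most $C\operatorname{Inf}_t(F)^{3/2}$. Summing over $t$ gives
$$\big|\mathbb E\psi(Q\tilde F,Q\tilde G)-\mathbb E\psi(\tilde F,\tilde G)\big|\le CK\sqrt\tau.$$
Choose $\tau$ so that this is at most $7\theta^2$. Then (7) gives $\|QG-\sigma(QF)\|\le4\theta+3\theta=\eta$. ∎

## C Construction of the filters

Let $\Omega=V\times[q]^R$ for a finite set $V$, and write $X_v=X(v,\cdot)$. For a labeling $\lambda:V\to[R]$ and a function $h:[q]\to\mathbb R$, define $h^\lambda(v,\omega)=h(\omega_{\lambda(v)})$.

The next lemma puts two standard reductions into the form that we need.

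**Lemma C.1 (Hard filters).** *Fix $q\ge2$, a rational $\delta\in(0,1)$, $\tau\in(0,1)$ and $p\in\{2,\infty\}$. If $p=\infty$, assume (UG). There are an integer $R$ and a polynomial-time map from 3SAT formulas to rational filters $\Pi$ on $V\times[q]^R$, with nonnegative entries if $p=\infty$, such that:*

1. *Every $X$ satisfies $\mathbb E_v\operatorname{Inf}_{\rm tot}((\Pi X)_v)\le(2/\delta)\|X\|^2$.*
2. *If the formula is satisfiable, then some labeling $\lambda$ satisfies $\|\Pi h^\lambda-h^\lambda\|\le\delta\|h\|$ for all $h$.*
3. *If it is unsatisfiable and $\|X\|_p\le1$, then $\Pr_v[\operatorname{Inf}_{\max}((\Pi X)_v)>\tau]\le\delta$.*

### C.1 The case $p=\infty$

Put $\kappa=\delta/2$, and apply (UG) with $\zeta=\min\{\delta^2/16,\ \kappa\tau\delta/4\}$.

Replace each vertex by as many clones as its degree, and let $V$ be the set of clones. Sample a triple $(v,u,\pi)$ by choosing an edge, an orientation and a clone of each endpoint, all uniformly. Orient the permutation $\pi$ so that it maps labels of $u$ to labels of $v$. Both $u$ and $v$ are uniform on $V$, and $u\ne v$. Cloning does not change the optimum, since each original vertex can independently adopt the label of a random clone.

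Let $T$ be the averaging operator that resamples each coordinate of $\omega$ independently with probability $\kappa$. Define
$$(\Pi X)(v,\omega)=\mathbb E_{(u,\pi)\mid v}\,(TX_u)(\omega\circ\pi),\qquad(\omega\circ\pi)_s=\omega_{\pi(s)}.$$
This matrix is rational and doubly stochastic, so it is a nonnegative filter.

The operator $T$ multiplies components of degree $j$ by $(1-\kappa)^j$, and $j(1-\kappa)^{2j}\le1/\kappa$. With $a_u(s)=\operatorname{Inf}_s(TX_u)$, we obtain
$$\sum_sa_u(s)\le\frac{\|X_u\|^2}\kappa,\qquad\operatorname{Inf}_t((\Pi X)_v)\le\mathbb E_{(u,\pi)\mid v}\,a_u(\pi^{-1}(t)),\tag{8}$$
where the second inequality follows from convexity. Summing over $t$ and averaging over $v$ proves property 1.

Suppose that $\lambda$ satisfies a $1-\zeta$ fraction of the triples. The operator $T$ moves $h^\lambda$ by at most $\kappa\|h\|$. On a satisfied triple, $h^\lambda(u,\omega\circ\pi)=h^\lambda(v,\omega)$. Therefore
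$$\|\Pi h^\lambda-h^\lambda\|\le(\kappa+2\sqrt\zeta)\|h\|\le\delta\|h\|,$$
which is property 2.

For property 3, let $\|X\|_\infty\le1$ and label the vertices independently. With probability $1/2$, vertex $v$ takes a most influential coordinate $t(v)$ of $(\Pi X)_v$. Otherwise, it draws from a distribution that gives each $s$ mass at least $\kappa a_v(s)$. Such a distribution exists by (8).

A triple is satisfied with probability at least $\frac\kappa4a_u(\pi^{-1}(t(v)))$. If no labeling satisfies more than a $\zeta$ fraction, then (8) gives
$$\mathbb E_v\operatorname{Inf}_{\max}((\Pi X)_v)\le4\zeta/\kappa\le\tau\delta.$$
Markov's inequality completes the proof. ∎

### C.2 The case $p=2$

We use the hardness of Smooth Label Cover (Guruswami et al., 2016), as stated in Theorem 2.1 of the arXiv version of Briët et al. (2015). An instance is a regular graph $(V,E)$ with maps $\pi_{a,u},\pi_{a,v}:[R]\to[R']$ for each edge $a=\{u,v\}$. A labeling satisfies $a$ if $\pi_{a,u}(\lambda(u))=\pi_{a,v}(\lambda(v))$.

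> For every $\zeta>0$ there is a $D$ such that, for every $\beta>0$, there are $R,R'$ for which the following holds. It is NP-hard to distinguish fully satisfiable instances from instances where every labeling satisfies less than a $\zeta$ fraction of the edges. The instances can be assumed to have three further properties.
> - Every fiber of every map $\pi_{a,v}$ has at most $D$ elements.
> - For each $v$ and each $s\ne t$, a random edge $a$ at $v$ has $\pi_{a,v}(s)=\pi_{a,v}(t)$ with probability at most $\beta$.
> - Every set of $\alpha|V|$ vertices contains at least $(\alpha^2/2)|E|$ edges.

We choose the parameters in the order
$$\zeta=\frac{\delta^2}{16}\Big(\frac{\delta\tau}8\Big)^2,\qquad L=\frac{32D^2}{\delta\tau},\qquad\beta=\frac{\delta^2}{16L^2}.$$
Let $\mathcal H$ be the space of functions
$$X(v,\omega)=c+\sum_{t\in[R]}h_{v,t}(\omega_t),\qquad c\in\mathbb R,\quad\mathbb Eh_{v,t}=0,$$
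such that, for every edge $a=\{u,v\}$ and every $j\in[R']$,
$$\sum_{t\in\pi_{a,v}^{-1}(j)}h_{v,t}=\sum_{s\in\pi_{a,u}^{-1}(j)}h_{u,s}.\tag{9}$$
Let $\Pi$ be the orthogonal projection onto $\mathcal H$. It fixes $\mathbf 1$, and it is a rational matrix that Gaussian elimination computes in polynomial time.

For $X\in\mathcal H$, we have $\operatorname{Inf}_t(X_v)=\|h_{v,t}\|^2$ and $\operatorname{Inf}_{\rm tot}(X_v)\le\|X_v\|^2$. This gives property 1. If $\lambda$ satisfies every edge, then $h^\lambda\in\mathcal H$ for all $h$. This gives property 2.

Suppose that the conclusion of property 3 fails. Then some $X\in\mathcal H$ with $\|X\|\le1$ has $\operatorname{Inf}_{\max}(X_v)>\tau$ at more than a $\delta$ fraction of the vertices. Let $V_0$ consist of those among them with $\sum_t\|h_{v,t}\|^2\le2/\delta$. Then $|V_0|\ge\delta|V|/2$, so $V_0$ contains at least a $\delta^2/8$ fraction of the edges. For $v\in V_0$, put
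$$A_v=\{t:\|h_{v,t}\|\ge\sqrt\tau/2\},\qquad B_v=\{t:\|h_{v,t}\|\ge\sqrt\tau/(4D)\}.$$
These sets satisfy $1\le|A_v|\le8/(\delta\tau)$ and $|B_v|\le L$.

Discard an edge $a$ if $\pi_{a,v}$ fails to be injective on $B_v$ at some endpoint $v\in V_0$. By a union bound and regularity, this removes at most a $\beta L^2=\delta^2/16$ fraction of all edges.

Let $a=\{u,v\}$ be a remaining edge inside $V_0$. Pick $t$ with $\|h_{v,t}\|>\sqrt\tau$, and apply (9) with $j=\pi_{a,v}(t)$. The other terms on the left have indices outside $B_v$, so the left side has norm greater than $3\sqrt\tau/4$. On the right, the terms with indices outside $B_u$ contribute at most $\sqrt\tau/4$, and at most one index lies in $B_u$. Hence some $s\in A_u$ has $\pi_{a,u}(s)=j$.

Now label each $v\in V_0$ independently and uniformly from $A_v$. In expectation, this satisfies at least a fraction $(\delta^2/16)(\delta\tau/8)^2=\zeta$ of the edges. The formula must therefore be satisfiable. ∎

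## D Proof of the main results

### D.1 Proof of Theorems 4.1 and 4.3

Take $p=\infty$ for a box and $p=2$ for a ball. By Proposition 3.3, there are $q$, rational rotations $S_{k,i}$ and an admissible input $h$ at which the resulting $q$-fold lift has output at most $\phi_{\rm sdp}(N)+\epsilon/2$. These objects depend only on $N$ and $\epsilon$.

We will choose small constants $\delta$, then $\eta$, then $\tau$. Given a formula, let $\Pi$ be the filter from Lemma C.1. Let $N'$ be the lift on $\Omega=V\times[q]^R$ with this filter and with
$$Q_{k,i}=I_V\otimes S_{k,i}^{\otimes R}.$$
Since $q$ and $R$ are constants, $N'$ is a rational instance that can be built in polynomial time.

**Satisfiable formulas.** The input $X_j=h_j^\lambda$ is admissible. For every $g:[q]\to\mathbb R$, we have
$$Q_{k,i}\,g^\lambda=(S_{k,i}g)^\lambda,\qquad\sigma(g^\lambda)=\sigma(g)^\lambda,\qquad\mathbb Eg^\lambda=\mathbb Eg,$$
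and the first identity also holds for the transposes. If $\Pi$ were the identity, then (3) would reproduce the computation of the $q$-fold lift on $h$. By property 2 and (5), the filter changes the output by at most $C_N\delta$. For small $\delta$, it follows that $\phi(N')\le\phi_{\rm sdp}(N)+\epsilon$.

**Unsatisfiable formulas.** Let $X$ be any admissible input, let $F_j=\Pi X_j$, and define $Z$ by (3). We compare $Z$ with the activations of the original network on a random input.

For a ball, put $Y_{1,j}=Z_{1,j}$. For a box, put $Y_{1,j}=\chi_j(Z_{1,j})$, where $\chi_j$ clips a number to $[-\rho_j,\rho_j]$. Define $Y_{k+1}=\sigma(W_kY_k+b_k)$ pointwise on $\Omega$, with no rotations. For a box, $Y_1$ takes values in $\mathcal B$. For a ball, $\sum_j\|Y_{1,j}\|^2\le\rho^2$. Hence
$$\mathbb Ef(Y_1)\ge\phi(N)\quad\text{(box)},\qquad\mathbb Ef(Y_1)\ge\phi_{\rm ms}(N)\quad\text{(ball)}.\tag{10}$$
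It remains to prove that $|f'(X)-\mathbb Ef(Y_1)|\le\epsilon$.

After the filter, both computations treat each $v\in V$ separately. Let $d_v$ be the difference of their outputs, averaged over $\{v\}\times[q]^R$. Then $f'(X)-\mathbb Ef(Y_1)=\mathbb E_vd_v$.

Call $v$ *good* if, for every $j$,
$$\|(F_j)_v\|^2\le\frac{\rho^2}\delta,\qquad\operatorname{Inf}_{\rm tot}((F_j)_v)\le\frac{2\rho^2}{\delta^2},\qquad\operatorname{Inf}_{\max}((F_j)_v)\le\tau\rho^2.$$
We have $\|X_j/\rho\|_p\le1$. By Markov's inequality and properties 1 and 3, at most a $3n_1\delta$ fraction of the vertices are not good.

At any vertex, both outputs are $C_N$-Lipschitz functions of the tuple $((F_j)_v)_j$, and both equal $f(0)$ when this tuple vanishes. Thus $|d_v|^2\le C_N\sum_j\|(F_j)_v\|^2$. Since $\sum_j\|F_j\|^2\le\rho^2$, the Cauchy–Schwarz inequality gives
$$\mathbb E_v\big[|d_v|\cdot\mathbb 1\{v\text{ is not good}\}\big]\le C_N\sqrt\delta.$$
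Fix $\delta$ small enough for the satisfiable case, and small enough that this bound is at most $\epsilon/2$.

Now restrict all functions to a good vertex. Rotations preserve norms and influences. Clipping and $\sigma$ do not increase influences, and they increase norms by at most a constant. The square roots of $\operatorname{Inf}_t$ and $\operatorname{Inf}_{\rm tot}$ are seminorms that vanish on constants.

By induction over the layers, each $Z_{1,j}$ and each preactivation of $Y$ therefore has norm at most $K$, total influence at most $K$, and maximum influence at most $C_N\tau$. Here $K$ depends only on $N$ and $\delta$. Given $\eta$, we can thus choose $\tau$ so that Lemma 4.4 applies to all of these functions, both for $\sigma$ and for each $\chi_j$. This choice does not depend on $R$.

Applied to the preactivations of $Y$, the lemma gives the second inequality in (4). The first inequality is trivial for a ball. For a box, the filter is nonnegative and fixes $\mathbf 1$, so $|F_j|\le\rho_j$ and $\chi_j(F_j)=F_j$. Since $F_j=Q_{1,j}Z_{1,j}$, the lemma gives
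$$\|Z_{1,j}-Y_{1,j}\|=\|Q_{1,j}^T\chi_j(Q_{1,j}Z_{1,j})-\chi_j(Z_{1,j})\|\le\eta.$$
By (5), every good vertex has $|d_v|\le C_N\eta$. Choose $\eta$ so that this is at most $\epsilon/2$. Then $|\mathbb E_vd_v|\le\epsilon$, and (10) completes the proof. ∎

### D.2 Proof of Corollary 4.2

Suppose that $\mathcal A(N')>\phi_{\rm sdp}(N)+\epsilon$ for every rational lift with $\phi(N')\ge\phi(N)-\epsilon$. Run the reduction of Theorem 4.1 with accuracy $\epsilon/2$. Unsatisfiable formulas give $\mathcal A(N')>\phi_{\rm sdp}(N)+\epsilon$, whereas satisfiable ones give
$$\mathcal A(N')\le\phi(N')\le\phi_{\rm sdp}(N)+\epsilon/2.$$
Comparison with a fixed rational threshold then decides 3SAT, a contradiction.

The lift so obtained satisfies $\phi(N')-\mathcal A(N')\ge\phi(N)-\phi_{\rm sdp}(N)-2\epsilon$, which gives the statement about classes. ∎

### D.3 Proof of Corollary 4.5

An affine inequality in the matrix $(1,z)(1,z)^T$ is a quadratic inequality in $z$. By the separation theorem, a pair $(p,u)$ that satisfies all quadratic inequalities valid on the graph of $\sigma$ is representable by that graph. This replaces the first claim of Lemma A.1. The valid inequality $(u-\sigma(0))^2\le p^2$ keeps the relaxation bounded. Every other step in Appendices A.2, B and D.1 uses only that $\sigma$ is 1-Lipschitz. ∎

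## E Proofs for the gap between attacks and certificates

### E.1 Repairing an approximate solution

**Lemma E.1 (Repair).** *Let $p,u\in\mathbb R^r$ satisfy the two inequalities in (1), and let $\delta=\langle u,u-p\rangle$ be their defect. There is a 1-Lipschitz map $P:\mathbb R^{r+1}\to\mathbb R^{r+1}$ such that $(p',P(p'))$ satisfies (1) for every $p'$, and $\|P(p)-u\|\le\sqrt{|\delta|}$.*

*Proof.* First suppose that $\delta\ge0$. Let $P$ be the projection onto the convex cone $\mathcal K$ generated by $e$ and $u$, and let $\mathcal K^*$ be the dual cone. We have $e\in\mathcal K\cap\mathcal K^*$. For any $p'$, the vectors $u'=P(p')$ and $\nu'=u'-p'$ satisfy
$$u'\in\mathcal K,\qquad\nu'\in\mathcal K^*,\qquad\langle u',\nu'\rangle=0.$$
This implies (1).

Now take $p'=p$. The vector $\nu=u-p$ has nonnegative inner products with $e$ and $u$, so it lies in $\mathcal K^*$. Hence
$$\|u-u'\|^2=\langle u-u',\nu-\nu'\rangle=\delta-\langle u,\nu'\rangle-\langle u',\nu\rangle\le\delta.$$

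If $\delta<0$, give $u$ an extra coordinate equal to $\sqrt{|\delta|}$. This makes the defect zero, and the first case applies. ∎

Suppose that $\|W_k\|\le1$ for all $k$, and that vectors $u_{k,i}$ satisfy the inequalities in (1), with defects $\delta_{k,i}$. Use the maps of Lemma E.1 as activations, and run the network forward from an input matrix $U$. Let $\Phi(U)$ be the resulting objective value.

If $U$ satisfies (2), then the resulting point is feasible. The function $\Phi$ is $\|w\|$-Lipschitz in the Frobenius norm. By induction over the layers,
$$\big|\Phi(U_1)-w_0-w^TU_\ell e\big|\le\|w\|\sum_{k=2}^\ell\Big(\sum_i|\delta_{k,i}|\Big)^{1/2}.\tag{11}$$

This also justifies solving the SDP in polynomial time. Rescale so that $\|W_k\|\le1$, and allow defects $|\delta_{k,i}|\le\eta$. By (11), this changes the optimal value by at most $\ell\|w\|\sqrt{n\eta}$. The set of feasible Gram matrices is bounded, because $\|u\|\le\|p\|+\sqrt\eta$.

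This set also has an explicit interior point within the hyperplane $\langle e,e\rangle=1$. Run the network from the origin with activation $\sigma+\theta$, for a tiny $\theta>0$, and give each neuron a tiny component in its own orthogonal direction. The resulting inner and outer radii have polynomial bit length, so the ellipsoid method applies (Grötschel et al., 1988). The repair leaves $U_1$ unchanged.

### E.2 Proof of Theorem 5.1

**Part 1.** Rescale so that $\rho=1$ and $\|w\|\le1$. For the analysis, apply the random map $G$ of Step 2 to all vectors of the feasible point, keeping their $e$-components. This preserves the objective, the formula for the preactivations, and the inequalities in (1). For $y,y'\perp e$, expanding the square gives
$$\mathbb E\big(\langle Gy,Gy'\rangle-\langle y,y'\rangle\big)^2\le\frac2t\|y\|^2\|y'\|^2.\tag{12}$$

At a hidden neuron, let $y$ and $y'$ be the components of $u$ and $u-p$ orthogonal to $e$. By (1), we have $\langle y,y'\rangle\le0$. Therefore
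$$\|y\|^2+\|y'\|^2\le\|y-y'\|^2,$$
and $y-y'$ is the component of $p$ orthogonal to $e$. Since $\|U_1\|_F\le1$ and $\|W_k\|\le1$, induction gives $\sum_i(\|y_i\|^2+\|y_i'\|^2)\le1$ in every hidden layer. By (12) and Jensen's inequality, the defects after the random map satisfy
$$\mathbb E\Big(\sum_i|\delta_{k,i}|\Big)^{1/2}\le(2/t)^{1/4}.$$

Shrinking an input row moves it by at most the square root of the change in its squared norm. By (12), the expected Frobenius norm of this correction is also at most $(2/t)^{1/4}$. The matrix $\hat U$ satisfies (2). By (11) and Markov's inequality, with probability at least $2/3$,
$$\Phi(\hat U)\le\phi_{\rm sdp}+\epsilon/4+3\ell(2/t)^{1/4}\le\phi_{\rm sdp}+\epsilon/2.$$

We next write the restriction to $\mathcal L$ as an instance $N_{\mathcal L}$ with first weight matrix $W_1H$, where the columns of $H$ are an orthonormal basis of $\mathcal L$.

- For a ball, take any such basis, and take the unit ball as the input set. The matrix $H^T\hat U$ satisfies (2), and $H$ maps it to $\hat U$.
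- For a box, let $A_a$ be the set of inputs rounded to the net point $c_a$, omitting empty sets. Put $\varrho_a^2=\sum_{j\in A_a}\rho_j^2$. Let column $a$ of $H$ have entries $\rho_j/\varrho_a$ on $A_a$ and zero elsewhere. Then $H$ maps the box with radii $\varrho_a$ onto $\mathcal L\cap\mathcal B$, and $\sum_a\varrho_a^2=1$. The matrix with rows $\varrho_ac_a$ satisfies (2) for this box. Its image under $H$ is within $\epsilon/4$ of $\hat U$ in the Frobenius norm.

In both cases, $N_{\mathcal L}$ is normalized, has the same depth and type of input set, and satisfies $\Delta_{\rm sdp}(N_{\mathcal L})\ge\Delta_{\rm sdp}-3\epsilon/4$. By the definition of $\Gamma$,
$$\Delta(N_{\mathcal L})\ge\Gamma(\Delta_{\rm sdp}-\epsilon).$$
Since $f$ is 1-Lipschitz, Step 4 loses at most $\epsilon/2$. The dimension of $\mathcal L$ and the size of the net depend only on $\ell$ and $\epsilon$. The remaining slack covers the use of polynomially many bits in the arithmetic.

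**Part 2.** Choose a normalized box instance with $\Delta_{\rm sdp}\ge c$ and $\Delta\le\Gamma(c)+\epsilon/3$. The set defining $\Gamma(c)$ is nonempty, because $f(x)=-\sigma(\cdots\sigma(x))$ has drop one on $[-1,1]$.

Both $f(0)$ and $\phi$ are continuous in the data. Fix the maps of Lemma E.1 at an optimal SDP solution, and rescale its input rows in proportion to the radii. This gives feasible points for nearby instances, with continuously varying objective. Hence there is a rational normalized instance with $\Delta_{\rm sdp}\ge c-\epsilon/3$ and $\Delta\le\Gamma(c)+2\epsilon/3$.

Apply Theorem 4.1 to this instance with accuracy $\epsilon/3$. By Proposition 3.2, its lifts are normalized, have depth $\ell$, and have the same value at the origin. ∎

### E.3 Proof of Theorem 5.2

**Part 1.** We use a vector form of the firm nonexpansiveness of the ReLU, a property that also underlies the Lipschitz bounds of Combettes and Pesquet (2020).

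By (2), the input $x_1=U_1e$ lies in $\mathcal B$. Let $x_k$ be its true activations, and put $D_k=U_k-x_ke^T$. Then $D_1e=0$ and $\|D_1\|_F\le\rho$.

Consider a neuron with vectors $(p,u)$, true preactivation $y$ and true activation $x=\sigma(y)$. By (1) and $x(x-y)=0$,
$$\big\langle u-xe,\ (u-p)-(x-y)e\big\rangle=-x\langle u-p,e\rangle-(x-y)\langle u,e\rangle\le0.$$
Summing over a layer gives $\|D_{k+1}\|_F^2\le\operatorname{tr}(D_{k+1}^TW_kD_k)$.

Define vectors in the nonnegative quadrant of the plane by
$$\xi_k=\big(\|D_ke\|,\ \|D_k(I-ee^T)\|_F\big)\quad(1\le k\le\ell),\qquad\xi_{\ell+1}=\big(\|D_\ell e\|,\ 0\big).$$
Split the trace into its components along $e$ and orthogonal to $e$, and use $\|W_k\|\le1$. This gives
$$\|\xi_{k+1}\|^2\le\langle\xi_{k+1},\xi_k\rangle$$
for $k<\ell$. The same inequality holds for $k=\ell$ by definition.

If $\xi_{\ell+1}=0$, there is nothing to prove. Otherwise, every $\xi_k$ is nonzero, and $\|\xi_{k+1}\|\le\|\xi_k\|\cos\theta_k$, where $\theta_k\in[0,\pi/2)$ is the angle between consecutive vectors. Since $\xi_1\perp\xi_{\ell+1}$, these $\ell$ angles sum to at least $\pi/2$. The function $\log\cos$ is concave and decreasing on $[0,\pi/2)$, so
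$$\|D_\ell e\|\le\rho\prod_{k=1}^\ell\cos\theta_k\le\rho\gamma_\ell.$$
The objective value differs from $f(x_1)$ by $w^TD_\ell e$, whose magnitude is at most $\gamma_\ell$.

**Part 2.** Zhang (2020) observed that stacking single ReLUs loosens the relaxation. We use a chain of this kind. Take width one, input set $[-1,1]$, zero biases, $w_0=0$, and
$$W_1=1,\qquad W_2=-1,\qquad W_k=1\quad(k\ge3),\qquad w=-1.$$
This instance is normalized, and its input set is both a box and a ball. Since $\sigma(-\sigma(x))=0$, the function $f$ vanishes on all of $\mathbb R$. Hence $\phi=\phi_{\rm ms}=0$.

We construct a feasible point of rank two. Let $e=(1,0)$, $u_1=u_2=(0,1)$ and $\theta=\pi/(2(\ell-1))$. Then $p_3=(0,-1)$ makes the angle $\pi/2$ with $e$. For $k=3,\dots,\ell$, let $u_k$ be the orthogonal projection of $p_k$ onto the ray obtained by turning $p_k$ toward $e$ through the angle $\theta$.

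Let $\alpha\in[0,\pi/2]$ be the angle between $u_k$ and $e$. Then $u_k\perp u_k-p_k$ and $\langle u_k,e\rangle\ge0$, while
$$\langle u_k-p_k,e\rangle=\|p_k\|\big(\cos\theta\cos\alpha-\cos(\alpha+\theta)\big)=\|p_k\|\sin\alpha\sin\theta\ge0.$$
So (1) holds at every hidden neuron. The last vector $u_\ell$ has norm $\cos^{\ell-2}\theta$ and makes the angle $\theta$ with $e$. Therefore
$$\phi_{\rm sdp}\le\phi_2\le-\cos^{\ell-1}\theta=-\gamma_{\ell-1}.$$
The lifts of this instance are normalized and vanish at the origin. Theorem 4.3 now gives the claim for balls, and Theorem 4.1 gives it for boxes. ∎
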